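# Elliptic Diffusions with Independent Noises Are Limits of Sampled DAG Models Exactly When Their Volatility Graph Is Acyclic

Claude

*Autonomous unpublished manuscript*

## Abstract

Starting from Rischel's description of the Poisson process as a limit of finite causal models, we ask which diffusions admit such a description. We consider uniformly elliptic diffusions with smooth bounded coefficients, whose components are driven by independent Brownian motions, and DAG models in which each vertex records one component at one time. We prove that every finite set of records extends to a DAG model of arbitrarily small abstraction error if and only if the dependence of the *volatilities* on the other components is acyclic. Feedback through the drift is harmless. A volatility cycle leaves an error that no further sampling, and no choice of graph or mechanisms, can remove. Sampling all components at the same times succeeds only when no volatility depends on another component. The results hold for exactly recorded values and, on tori, for finite outcome sets.

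## 1 Introduction

> Time is what keeps everything from happening at once.
>
> Ray Cummings

The usual defence of acyclic causal models is that feedback disappears once time is taken into account. If two quantities influence each other, one measures both often enough and draws arrows from earlier measurements to later ones. This is a claim that one causal model approximates another, and it can be tested using the theory of causal abstraction.

In [10], Rubenstein et al define exact transformations between causal models. In [9], Rischel attaches an error to a transformation, namely the worst-case information distance between the predictions of the two models under interventions. He proposes to treat infinite systems as limits of finite directed acyclic graph (DAG) models, and carries this out for the Poisson process, using its values at finitely many times as vertices [9, Example 5.13]. That process has one component, so the example leaves open whether feedback *between* components can be unrolled in this way.

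We settle this for uniformly elliptic diffusions with smooth bounded coefficients and independent driving noises. Draw an edge $j\to i$ when the volatility of component $i$ depends on a different component $j$. We show that the diffusion is a limit of DAG models on samples of its components exactly when this graph is acyclic. Each vertex must be a function of a single sample. Otherwise the modeller is free to choose the sampling times of each component, the graph, the mechanisms and, on tori, the discretization of the values. As a consequence, there is a unique finest way to group the components into variables that admit such a limit.

There is a body of work on discretizing stochastic differential equations causally. Aalen et al [1] point out that DAGs on discrete measurements can misrepresent a continuous mechanism. Sokol and Hansen [11] show that the structural equation models given by the Euler scheme converge in probability, also under interventions. That convergence is too weak to control an information distance. Closest to our positive result, Boeken and Mooij [3] prove that an acyclic Euler scheme converges in total variation for a class of additive-noise equations. For state-dependent noise, Mykland and Zhang [8] show that locally constant volatility approximations are contiguous to the true law. Clément [4, Remark 3.1] notes that the Hellinger error of one Euler step is too large to give convergence along the whole sample.

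These results concern particular schemes. Our lower bound concerns all DAG models of the above kind, including those whose graphs ignore the order of time. Our upper bound covers volatility dependences for which, as we show, every synchronous scheme fails. It does so by sampling the components on separated time scales.

The source of the obstruction is simple. A sample of component $j$ carries information about its unobserved path since the previous sample, and that path has already influenced the volatility of component $i$. Conditioning on the sample therefore differs from intervening on it. Over a gap of length $\ell$ the squared discrepancy is of order $\ell$, so shortening all the gaps does not reduce the total. One escapes by sampling $j$ much more often than $i$, which cannot be done all the way around a cycle.

### 1.1 Guide to reading

Section 2 collects probabilistic tools, which adapt known techniques. Their proofs can be skipped at first. Section 3 contains the definitions and the main results, Theorems 3.6 and 3.7. Section 4 constructs the approximating models. Section 5 proves the lower bound, whose central computation is Lemma 5.6.

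## 2 Probability theory

### 2.1 Hellinger distance

All measurable spaces are standard Borel. We write TV for total variation distance and KL for Kullback–Leibler divergence.

**Definition 2.1.** The *Hellinger distance* is given by $H(P,Q)^2=1-\int\sqrt{dP\,dQ}$.

**Remark 2.2.** We use the following standard facts.

(a) $H$ is a metric which does not increase under Markov kernels. It satisfies $H^2\le \mathrm{TV}$ and $H^2\le\mathrm{KL}/2$.

(b) If two joint laws have the same first marginal, their $H^2$ is the average of the $H^2$ of their conditionals. Also $1-H^2$ is multiplicative over products. Hence $H(\bigotimes P_m,\bigotimes Q_m)\le x\le 1/2$ implies $\sum_m H(P_m,Q_m)^2\le 2x^2$.

(c) By Cauchy–Schwarz, $|\mathbb E_P\phi-\mathbb E_Q\phi|\le 2H(P,Q)\,(\mathbb E_P\phi^2+\mathbb E_Q\phi^2)^{1/2}$.

(d) If two laws are generated step by step by kernels, their TV distance is at most the sum of the expected TV distances between corresponding kernels. The expectations may be taken under the first law.

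(e) If the covariances $A,A'$ are at least $\mu\,\mathrm{Id}$, then
$$\mathrm{TV}(\mathcal N(x,A),\mathcal N(x',A'))\le C\big(|x-x'|/\sqrt\mu+\|A-A'\|/\mu\big),$$
where $C$ depends on the dimension.

A *graphical model* $M$ consists of a finite DAG, an outcome space at each vertex, and a kernel generating each vertex from its parents. An intervention replaces some of these kernels by constants. The next lemma is the only place where the lower bound uses acyclicity of $M$. Its proof is that of the Pythagorean lemma for communication protocols of Bar-Yossef et al [2].

**Lemma 2.3.** Let $M$ be a graphical model with joint law $Q$, and fix a topological order. Let $P$ be another law on the same space. Let $A$ be a set of vertices, each of which is independent under $P$ of the family of vertices preceding it. Let $R$ be the law obtained from $M$ by setting the vertices of $A$ to independent draws from their $P$-marginals. Then $H(P,R)\le\sqrt2\,H(P,Q)$.

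*Proof.* Disintegrate $P$ along the order, using the marginals at the vertices of $A$. At each vertex, take densities of this kernel and of the kernel of $M$ with respect to their average. Let $p_A,q_A$ be the products of these densities over $A$, and $p_B,q_B$ the products over the other vertices.

With respect to the law generated by the averaged kernels, $P,Q,R$ have densities $p_Ap_B$, $q_Aq_B$, $p_Aq_B$. The function $q_Ap_B$ is the density of a fourth probability law $R'$. Then
$$2-H(P,R)^2-H(Q,R')^2=\int(p_A+q_A)\sqrt{p_Bq_B}\ \ge\ 2\int\sqrt{p_Aq_Ap_Bq_B}=2-2H(P,Q)^2.\qquad\square$$

### 2.2 Diffusions

**Definition 2.4.** A *system* is an equation
$$dZ^i_t=b_i(Z_t)\,dt+\sigma_i(Z_t)\,dW^i_t,\qquad i=1,\dots,d,\quad 0\le t\le T,\tag{1}$$
subject to the following conditions.

1. The *component* $Z^i$ takes values in $E_i$. Either every $E_i$ is a Euclidean space $\mathbb R^{n_i}$, or every $E_i$ is a torus $\mathbb R^{n_i}/\mathbb Z^{n_i}$.
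2. The standard Brownian motions $W^i$ and the initial values $Z_0^i$ are all independent.
3. The coefficients are smooth and bounded, with bounded derivatives of every order.
4. Each $\sigma_i(z)$ is symmetric, and $\sigma_i(z)\ge\lambda\,\mathrm{Id}$ for a fixed $\lambda>0$.

We write $a_i=\sigma_i^2$, and $\mathcal L$ for the generator. A *reset* replaces one component by a given value at a given time, after which (1) continues to run. Paths are right-continuous.

Symmetry of $\sigma_i$ is only a normalization, since the law depends on $\sigma_i$ through $a_i$. On tori we compute with lifts to Euclidean space. Constants $C,c>0$ may change from line to line. They depend on the coefficients and $T$, but never on the number, times or values of resets.

The first estimate is a gradient bound of Bismut–Elworthy–Li type [5]. We include a proof to show that resets do not affect it.

**Lemma 2.5.** Fix finitely many resets. The laws of $Z_{t+\tau}$ given $Z_t=z$ and given $Z_t=z'$ are within TV distance $C|z-z'|/\sqrt\tau$.

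*Proof.* Let $F$ be smooth with bounded derivatives and $|F|\le1$. Put $\phi(r,z)=\mathbb E[F(Z_{t+\tau})\mid Z_r=z]$, which is smooth in $z$. Start from $Z_t=z$. The martingale $\phi(r,Z_r)$ does not jump at resets, so Itô's formula gives
$$\lambda^2\int_t^{t+\tau}\mathbb E|\nabla\phi(r,Z_r)|^2\,dr\le1.$$
A reset multiplies the derivative $\partial Z_r/\partial z$ by an orthogonal projection. Gronwall's inequality therefore gives $\mathbb E\|\partial Z_r/\partial z\|^2\le C$. Differentiating $\phi(t,z)=\mathbb E\phi(r,Z_r)$ yields $|\nabla\phi(t,z)|^2\le C\,\mathbb E|\nabla\phi(r,Z_r)|^2$. Integrating over $r$ gives $|\nabla\phi(t,z)|\le C/\sqrt\tau$. Now take the supremum over $F$. $\square$

The second estimate iterates the device of freezing the coefficients during the last step, due to Fournier and Printems [6].

**Lemma 2.6.** Let $\Delta\le T$, and let $X$ solve
$$dX_r=\beta(r)\,dr+\gamma(r,X_r)\,dW_r,\qquad X_0=x.$$
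Assume the coefficients are deterministic, measurable and bounded, and that $\gamma$ is symmetric, at least $\lambda\,\mathrm{Id}$, and uniformly Lipschitz in space. Let $X'$ be defined likewise from $\beta',\gamma',x'$, and put
$$\eta=|x-x'|+\Big(\int_0^\Delta |\beta-\beta'|^2+\sup_y\|\gamma(r,y)-\gamma'(r,y)\|^2\,dr\Big)^{1/2}.$$
Then for $0<h\le\Delta$ we have $\mathrm{TV}(X_\Delta,X'_\Delta)\le C(\sqrt h+\eta/\sqrt h)$. The constant depends only on $T$, the dimension and the stated bounds.

*Proof.* Put
$$Y_h=X_{\Delta-h}+\int_{\Delta-h}^\Delta\beta\,dr+\int_{\Delta-h}^\Delta\gamma(r,X_{\Delta-h})\,dW_r.$$
Given the past at time $\Delta-h/2$, both $Y_h$ and $Y_{h/2}$ are Gaussian, with covariances at least $(\lambda^2h/2)\,\mathrm{Id}$. In expectation, their means differ by at most $Ch$ and their covariances by at most $Ch^{3/2}$. By Remark 2.2(e), $\mathrm{TV}(Y_h,Y_{h/2})\le C\sqrt h$. Since $Y_h\to X_\Delta$ in $L^2$ as $h\to0$, summing over $h,h/2,h/4,\dots$ gives $\mathrm{TV}(Y_h,X_\Delta)\le C\sqrt h$. The same holds for $X'$.

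Drive both equations by the same noise. Gronwall's inequality gives $\mathbb E|X_{\Delta-h}-X'_{\Delta-h}|\le C\eta$. Given the past at time $\Delta-h$, the variables $Y_h,Y_h'$ are Gaussian. In expectation, their means differ by at most $C\eta$ and their covariances by at most $C\eta\sqrt h$. Hence $\mathrm{TV}(Y_h,Y'_h)\le C\eta/\sqrt h$. $\square$

## 3 Views of a diffusion

**Definition 3.1.** A *schedule* $G$ consists of finite sets $G_i\subseteq[0,T]$, one for each component, each containing $0$ and $T$.

1. A *sample* is a pair $v=(i,t)$ with $t\in G_i$. Its value is $Z_v=Z^i_t$.
2. A *gap* of $i$ is a closed interval between consecutive points of $G_i$. The *mesh* $\delta$ is the greatest length of a gap of any component.
3. An *intervention* $\iota$ assigns values to some samples and is carried out by resets. The remaining samples are *free*, and $P^\iota$ denotes their joint law.

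These are the interventions used for the Poisson process in [9].

**Definition 3.2.** A *view* consists of a schedule, a graphical model $M$ whose vertices are the samples, and a surjective Borel map $\pi_v$ from $E_i$ to the outcome space of each sample $v=(i,t)$. We consider two kinds.

1. In a *full* view, every $\pi_v$ is the identity.
2. In a *finite* view, the $E_i$ are tori and every outcome space is finite.

The fibres of $\pi_v$ are its *cells*, and $D(v)$ is their greatest diameter. The view is *$c$-fine* if $\delta\le c$ and $D(i,T)\le c$ for all $i$. Its *error* is
$$e=\sup_\iota H(\pi P^\iota,M^{\pi\iota}),$$
where $M^{\pi\iota}$ is the law of the free vertices in $M$ under the image of $\iota$.

**Remark 3.3.** This is the error of [9, Definition 4.15], with $H$ in place of the square root of the Jensen–Shannon divergence. The supremum over observed sets in that definition is attained by observing all free vertices. The inequalities of Topsøe [12] give $H/\sqrt2\le\sqrt{\mathrm{JSD}}\le\sqrt2H$, so the theorems below hold for either distance.

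**Definition 3.4.** A system is *graphical* if, for every finite $F\subseteq[0,T]$, it has full views of arbitrarily small error with $F\subseteq G_i$ for all $i$. A system on tori is *finitely graphical* if the same holds with finite views, whose cells can moreover be chosen to refine any given finite Borel partitions at the samples with times in $F$.

**Definition 3.5.** The *volatility graph* $\Gamma$ has the components as vertices. It has an edge $j\to i$ if $j\ne i$ and $a_i(z)$ depends on $z_j$.

**Theorem 3.6.** For a system as in Definition 2.4, the following are equivalent.

1. $\Gamma$ is acyclic.
2. The system is graphical.
3. (On tori.) The system is finitely graphical.

If $\Gamma$ has a directed cycle, there is $c>0$ such that every $c$-fine view has error at least $c$.

**Theorem 3.7.** Consider a system as in Definition 2.4.

1. If $\Gamma$ has no edges, every schedule carries a full view with error at most $C\sqrt\delta$.
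2. Let $j\to i$ be an edge of $\Gamma$ and let $K\ge1$. There is $c>0$ with the following property. If a $c$-fine view satisfies $|J|\le K|I|$ whenever a gap $I$ of $j$ and a gap $J$ of $i$ have overlapping interiors, then its error is at least $c$.

Thus schedules with $G_1=\dots=G_d$ suffice exactly when $\Gamma$ has no edges. For full views with $N_i\to\infty$ equally spaced samples of each component $i$, vanishing error requires $N_j/N_i\to\infty$ along every edge $j\to i$.

**Example 3.8.** Consider a stochastic volatility system
$$dX=b_1(X,Y)\,dt+\sigma_1(Y)\,dW^1,\qquad dY=b_2(X,Y)\,dt+\sigma_2(Y)\,dW^2$$
with $\sigma_1$ nonconstant. It is graphical despite the feedback in the drift, but $Y$ must be sampled much more often than $X$. On the other hand,
$$dX=(2+\sin2\pi Y)\,dW^1,\qquad dY=(2+\sin2\pi X)\,dW^2$$
is not graphical, although its noises are independent and no component is hidden.

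The theorem also says how finely a system can be divided into causal variables.

**Corollary 3.9.** Partition the components of a system into blocks, and regard each block as one component. The resulting system is graphical if and only if the quotient of $\Gamma$, with loops deleted, is acyclic. The strongly connected components of $\Gamma$ form the unique finest such partition.

*Proof.* The quotient is the volatility graph of the new system, so Theorem 3.6 applies. If the quotient is acyclic, every cycle of $\Gamma$ lies in one block, and hence so does every strongly connected component. The quotient by the strongly connected components is acyclic. $\square$

**Remark 3.10.** A finitely graphical system has successively refining finite views $M_1,M_2,\dots$ whose meshes, cell diameters and errors $e_n$ tend to zero. Forgetting samples and merging cells gives abstractions $M_m\to M_n$ for $m\ge n$. By the triangle inequality, their Hellinger errors are at most $e_m+e_n$. This is the analogue of the diagram in [9, Example 5.13], with vanishing errors in place of exactness.

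**Remark 3.11.** The lower bounds concern views as defined above. We make no claim about models with additional latent vertices, or with vertices that combine several times. Correlated noises, degenerate noises and jumps are outside Definition 2.4.

## 4 Acyclic volatility

Suppose $\Gamma$ is acyclic. Number the components so that $\sigma_i$ depends only on $z_1,\dots,z_i$. Let $\delta_{<m}$ be the greatest length of a gap of the components $1,\dots,m-1$.

**Proposition 4.1.** Suppose that, for each $m\ge2$, every gap of $m$ has length at least $\sqrt{\delta_{<m}}$. Then the schedule carries a full view, with all edges pointing strictly forward in time, of error at most
$$C\sqrt\delta+C\Big(\sum_{m=2}^d|G_m|\,\delta_{<m}^{1/4}\Big)^{1/2}.$$
If $\Gamma$ has no edges, the hypothesis and the second term can be dropped.

*Proof.* Let $\bar Z^k_r$ be the value of the latest sample of $k$ at or before time $r$. For $1\le m\le d$, define a process $\Sigma_m$ by
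$$dZ^i_r=b_i(\bar Z_r)\,dr+\begin{cases}\sigma_i(Z^1_r,\dots,Z^i_r)\,dW^i_r,&i\le m,\\ \sigma_i(\bar Z^1_r,\dots,\bar Z_r^{i-1},Z^i_r)\,dW^i_r,&i>m.\end{cases}$$
Between sample times the coefficients are Lipschitz, so these equations have unique strong solutions under every intervention.

In $\Sigma_1$, the value at the end of a gap of $i$ is determined by strictly earlier samples and by the increments of $W^i$ over that gap. These increments are independent for distinct samples. So the samples of $\Sigma_1$ form a graphical model $M$, and resets act as its interventions. We fix an intervention and compare $\Sigma_1$ with (1).

First, (1) and $\Sigma_d$ differ only in their drifts. Since $\mathbb E|Z_r-\bar Z_r|^2\le C\delta$, Girsanov's theorem [7, Section 3.5] bounds the KL divergence between them by
$$\frac1{2\lambda^2}\,\mathbb E\int_0^T|b(Z_r)-b(\bar Z_r)|^2\,dr\le C\delta.$$
If $\Gamma$ has no edges then $\Sigma_d=\Sigma_1$, and we are done. This step is the familiar one; compare [3].

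Next compare $\Sigma_m$ with $\Sigma_{m-1}$ on a gap $[t,t']$ of $m$. The other components obey the same equations in both processes, and during the gap these involve component $m$ only through $Z^m_t$. We can therefore generate either process, gap by gap, in two stages. First generate the paths of the other components, using the same kernel in both processes. Then generate $Z^m_{t'}$ given those paths.

Those paths are independent of the increments of $W^m$ over the gap. Unless $(m,t')$ is reset, in which case the second kernels also agree, the second kernels are terminal laws of two equations as in Lemma 2.6. They have the same starting point and drift, and
$$\eta^2\le C\sum_{k<m}\int_t^{t'}|Z^k_r-\bar Z^k_r|^2\,dr,\qquad\text{so}\qquad\mathbb E\eta\le C\sqrt{\delta_{<m}}.$$
Take $h=\sqrt{\delta_{<m}}$. By Remark 2.2(d), the laws of the samples under $\Sigma_m$ and $\Sigma_{m-1}$ are within TV distance $C|G_m|\delta_{<m}^{1/4}$. Sum over $m$ and apply Remark 2.2(a). $\square$

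*Proof of Theorem 3.7(1), and that (1) implies (2) and (3) in Theorem 3.6.* The first claim is part of Proposition 4.1. For (2), choose $G_d,G_{d-1},\dots,G_1$ in this order, each containing $F$ and each sufficiently fine relative to those already chosen.

For (3), fix such a schedule and its model $M$. By Lemma 2.6, each mechanism of $M$ is uniformly continuous in TV as a function of the parent values. Choose finite partitions of small diameter refining the given ones, and a representative point in each cell. Define a finite model by evaluating each mechanism at the representatives and recording the cell of the result. By Remark 2.2(d), its interventional laws converge uniformly to the images of those of $M$ as the diameters tend to zero. $\square$

## 5 Obstructions

Both lower bounds follow from one statement.

**Proposition 5.1.** Let $U$ be a set of components closed under taking parents in $\Gamma$, and let $K\ge1$. For a time $t$ at which no component of $U$ is sampled, let $\ell(t)$ be the greatest length of a gap containing $t$ among the components of $U$. There is $c>0$ such that every $c$-fine view satisfying the following condition has error at least $c$:

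($*$) For every such $t$ there is an edge $j\to i$ within $U$ for which the gap of $j$ containing $t$ has length at least $\ell(t)/K$.

*Proof of the remaining parts of Theorems 3.6 and 3.7.* Suppose $\Gamma$ has a cycle. Let $U$ consist of its vertices and their ancestors. Every member of $U$ has a child in $U$, so ($*$) holds for every schedule with $K=1$. This gives the lower bound in Theorem 3.6. Prescribing a fine set $F\ni T$, and fine partitions at time $T$, shows that (2) and (3) fail.

For Theorem 3.7(2), let $U$ consist of $i$ and its ancestors. If the longest gap containing $t$ belongs to a component other than $i$, that component has a child in $U$. Otherwise the given edge $j\to i$ satisfies ($*$). $\square$

The rest of the section proves Proposition 5.1. Constants may now also depend on $K$. Fix a view satisfying ($*$), and put
$$\varepsilon=e+\delta^{1/4}.$$
We assume that $\varepsilon$ and the cell diameters at time $T$ are below suitable constants, and derive a constant lower bound on $\varepsilon$. Note that small $\varepsilon$ forces small mesh.

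### 5.1 Windows

The schedule may be very irregular, so we first find places where it is under control. Put $\Lambda=24d$ and $L=\Lambda+1$. Call $t\in[T/3,2T/3]$ *regular* if, for every gap $J$ of a component in $U$, its distance to both endpoints of $J$ is at least $|J|/\Lambda$. Regular times have the following property.

**(R)** Let $k\in U$, and let $r$ be at least the length of the gap of $k$ containing $t$. Then every gap of $k$ meeting $[t-r,t+r]$ lies in $[t-Lr,t+Lr]$.

Indeed, such a gap contains $t$ or has an endpoint within $r$ of $t$. In either case its length is at most $\Lambda r$.

The *window* of a regular time $t$ is $[t-L^5\ell(t),\,t+L^5\ell(t)]$. Its *right half* is the part strictly after $t$. For small mesh, all windows lie in $(0,T)$.

**Lemma 5.2.** There are an edge $j\to i$ within $U$ and finitely many regular times $t_m$ with disjoint windows, such that this edge satisfies ($*$) at every $t_m$, and the numbers $\ell_m=\ell(t_m)$ satisfy
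$$\frac{T}{36d^2L^5}\le\sum_m\ell_m\le T.\tag{2}$$

*Proof.* The times excluded by some gap have measure at most $4dT/\Lambda=T/6$. So the regular times form a compact set of measure at least $T/6$. Cover it by finitely many windows. Choosing greedily by length gives disjoint windows whose threefold dilations still cover it. Their centres satisfy $\sum 6L^5\ell(t)\ge T/6$. Assign to each centre an edge given by ($*$), and keep the edge with the largest total. The upper bound follows from disjointness. $\square$

Since $j\to i$ is an edge, there are a point $z^*$ and a vector $p$ such that
$$\alpha(z)=p^\top a_i(z)\,p\qquad\text{satisfies}\qquad q:=\nabla_{z_j}\alpha(z^*)\ne0.$$
We make this choice once for each edge, independently of the view. To set a sample of $k$ *to $z^*$* means to set it to $z^*_k$.

We now remove the components outside $U$. Set all their samples to $z^*$, so that at every time they are within $C\sqrt\delta$ of $z^*$ in $L^2$. Replace them by $z^*$ in the drifts of the components in $U$. By Girsanov's theorem, this changes each interventional law by at most $C\sqrt\delta$ in $H$. Because $U$ is closed under parents, its components now form a system on their own. Substituting the fixed values into the mechanisms of $M$ gives a view of this system with error at most $C\varepsilon$. From now on we work with this system and this view.

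Call an intervention *admissible* if it sets every sample outside the right halves of the chosen windows to $z^*$. It is specified by its restrictions $\iota_m$ to the right halves. Let $P_m^{\iota_m}$ be the law of the free samples in window $m$ when the system is started from $z^*$ at the left end of that window.

The components are not reset simultaneously, so different windows need not be exactly independent. They are nearly so.

**Lemma 5.3.** For every admissible $\iota$, we have $H(P^\iota,\bigotimes_mP_m^{\iota_m})\le C\delta^{1/4}$.

*Proof.* Fix a window with centre $t$, and write $\ell=\ell(t)$. Run two copies $Z,Z'$ from arbitrary states at its left end, with the same noise and resets. Put
$$\Delta_n=\sup\{\mathbb E|Z_r-Z'_r|^2:\ t-L^n\ell\le r\le t-\ell\}.$$
Let $n\le3$ and let $r$ lie in this range. By (R), each component was last reset, to the same value in both copies, at a time in $[t-L^{n+1}\ell,r]$. The coefficients are bounded and Lipschitz, so
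$$\Delta_n\le C\ell\min(1,\Delta_{n+1}).$$
Hence $\Delta_0\le C\ell^4$. By Lemma 2.5 on $[t-\ell,t]$, the laws of $Z_t$ and $Z'_t$ are within TV distance $C\ell^{3/2}$.

Thus the conditional law of the free samples of window $m$, given those of earlier windows, is within $C\ell_m^{3/2}$ of $P_m^{\iota_m}$. By (2), these errors sum to at most $C\sqrt\delta$. Apply Remark 2.2(d) and (a). $\square$

### 5.2 Cells

A finite view could try to conceal confounding by recording values coarsely. We show that small error forces small cells. For full views $D(v)=0$, and this subsection is not needed.

**Lemma 5.4.** There are $\theta,c>0$ and $\tau_0\in(0,T/6]$ with the following property. Let $v=(k,t)$ and $v'=(k,t+\tau)$ be samples with $0<\tau\le\tau_0$ and $D(v')\le\theta\sqrt\tau$. Fix an intervention which sets $v$ and leaves the samples of $k$ in $(t,t+\tau]$ free. Let $\mu_x$ be the law of $Z_{v'}$ when $v$ is set to $x$. Then, whatever the initial state,
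$$H(\pi\mu_x,\pi\mu_{x'})\ge c\min(1,|x-x'|/\sqrt\tau).\tag{3}$$
Consequently, for small $\varepsilon$,
$$D(v)\le C_1\varepsilon\sqrt\tau,\tag{4}$$
where $C_1$ is a constant.

*Proof.* Let $\rho=|x-x'|$ be the distance on the torus. Choose a smooth $\chi$, with derivatives up to order three bounded by a constant, such that $\chi(x')-\chi(x)\ge c_0\rho$. A shifted sine of the coordinate in which $x$ and $x'$ differ most will do.

Couple the two processes by the same noise. At each time they are within $C\rho$ in $L^2$. Itô's formula gives
$$\int\chi\,d(\mu_{x'}-\mu_x)\ge c_0\rho-C\tau\rho.$$
Let $\hat\chi(y)$ be the value of $\chi$ at a fixed representative of the cell of $y$ at $v'$. Then $|\hat\chi-\chi|\le C\theta\sqrt\tau$. Lemma 2.5, applied conditionally on the other components at time $t$, gives $\mathrm{TV}(\mu_x,\mu_{x'})\le C\rho/\sqrt\tau$. Replacing $\chi$ by $\hat\chi$ therefore changes the integral by at most $C\theta\rho$.

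For small $\theta$ and $\tau_0$, the two means of $\hat\chi$ thus differ by at least $c_0\rho/2$. The second moment of $\hat\chi-\chi(x)$ is at most $C(\tau+\rho^2)$ under both laws. Remark 2.2(c) gives (3).

If $x,x'$ lie in one cell of $v$, then $M$ makes the same prediction for both. The left side of (3) is then at most $C\varepsilon$, which gives (4). $\square$

Let $I_m$ and $J_m$ be the gaps of $j$ and $i$ containing $t_m$. Let $u_m$ and $w_m$ be the samples at their right ends, and put
$$\omega_m=\frac{D(u_m)}{\sqrt{|I_m|}}+\frac{D(w_m)}{\sqrt{|J_m|}}.$$

**Lemma 5.5.** If the cells at time $T$ have diameter at most $\theta\sqrt{\tau_0/2}$ and $\varepsilon$ is small, then $\sum_m\omega_m^2\le C\varepsilon^2$.

*Proof.* Assume $2LC_1\varepsilon\le\theta$ and $\delta<\tau_0/(2L)$. We propagate (4) backwards from time $T$, then down to small scales, and finally sum over windows.

First, every sample at a time $s\le T-\tau_0/2$ has $D\le C_1\varepsilon\sqrt{\tau_0}$. For $s\ge T-\tau_0$, apply (4) with $v'$ at time $T$. For smaller $s$, use backward induction, taking $v'$ at a time in $[s+\tau_0/4,s+\tau_0/2]$.

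Second, let $t$ be regular, let $k$ be a component, and let $r\le\tau_0$ be at least the length of the gap of $k$ containing $t$. We claim that
$$D(v)\le C_1\varepsilon\sqrt{2Lr}\quad\text{for every sample $v$ of $k$ in }(t,t+r].\tag{5}$$
For $r\ge\tau_0/(2L)$ this follows from the first step. For smaller $r$ we may assume it for $2Lr$. By (R), there is a sample $v'$ of $k$ in $[t+2r,t+2Lr]$. Its delay $\tau$ after $v$ lies in $[r,2Lr]$, and
$$D(v')\le2LC_1\varepsilon\sqrt r\le\theta\sqrt\tau.$$
So (4) gives (5).

Third, take $v=w_m$ and $r=|J_m|$, and let $v'_m$ be the sample just described. It lies in the right half of window $m$. Choose $x_m,x'_m$ in one cell of $w_m$, at distance at least $D(w_m)/2$. Consider the admissible intervention which sets every $w_m$ to $x_m$, leaves free the subsequent samples of $i$ up to and including $v'_m$, and sets everything else to $z^*$. Consider also the same intervention with $x'_m$ in place of $x_m$.

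The model $M$ predicts the same law for both. By Lemma 5.3, the two corresponding product laws of the cells of the $v'_m$ are within $C\varepsilon$. Remark 2.2(b) and (3) give
$$\sum_m\min\big(1,D(w_m)^2/|J_m|\big)\le C\varepsilon^2.$$
By (5), the minimum can be dropped. The same argument applies to the $u_m$. $\square$

### 5.3 Confounding within a window

Fix a window and omit the index $m$. Start from $z^*$ at its left end, and set all its samples other than $u,w$ to $z^*$. We compare three laws of $(Z_u,Z_w)$.

1. Under $P$, both samples are free.
2. Under $P^u$, the sample $u$ is set to its value in an independent run of the first experiment, and $w$ is free.
3. Under $P^w$, the roles of $u$ and $w$ are exchanged.

In a graphical model on two vertices, $P$ would equal $P^u$ or $P^w$.

**Lemma 5.6.** If $\delta$ is small and $\omega\le1$, then both $H(\pi P,\pi P^u)$ and $H(\pi P,\pi P^w)$ are at least $c\sqrt\ell-C\omega$.

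*Proof.* Write $O(x)$ for a quantity which, divided by $x$, has moments of each order bounded by constants. Let $t$ be the centre of the window, write $I=[s_0,s_1]$, and let $s_2$ be the next point of $G_j$ after $s_1$.

Choose smooth bounded functions $f$ on $E_j$ and $g$ on $E_i$, with bounded derivatives, which vanish at $z^*$ and have gradients $q$ and $p$ there. Our test statistic is $\eta\zeta$, where
$$\eta=\frac{f(Z_u)}{\sqrt\ell},\qquad\zeta=\frac{g(Z_w)^2}{|J|}-\alpha(z^*).$$
In all three experiments $\eta$ and $\zeta$ are $O(1)$. By (R), $Y_r=Z_r-z^*$ is $O(\sqrt\ell)$ for $r\in[t-L\ell,t+\ell]$. Hence, for $r\in I\cup J$, if component $k$ was last reset at time $r'\le r$, then
$$Y^k_r=Y^k_{r'}+\sigma_k(z^*)(W^k_r-W^k_{r'})+O(\ell).\tag{6}$$

When $u$ is free, Itô's formula gives
$$\eta=N_1+\beta+O(\ell),\qquad N_1=\ell^{-1/2}\int_I\nabla f^\top\sigma_j\,dW^j,\tag{7}$$
where $\beta=\ell^{-1/2}|I|\,\mathcal Lf(z^*)$ is deterministic and $O(\sqrt\ell)$. More crudely,
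$$\eta=\ell^{-1/2}q^\top\sigma_j(z^*)(W^j_{s_1}-W^j_{s_0})+O(\sqrt\ell).\tag{8}$$

Put $\psi=\mathcal L(g^2)-\alpha(z^*)$. Since $\mathcal L(g^2)=2g\,\mathcal Lg+\nabla g^\top a_i\nabla g$, we have $\psi(z^*)=0$ and $\nabla_{z_j}\psi(z^*)=q$. When $w$ is free, Itô's formula and a Taylor expansion of $\psi$ give
$$\zeta=N_2+\frac1{|J|}\int_J\nabla\psi(z^*)\cdot Y_r\,dr+O(\ell),\qquad N_2=\frac2{|J|}\int_Jg\,\nabla g^\top\sigma_i\,dW^i.\tag{9}$$
Here $N_2=O(1)$ however short $J$ is, because $g(Z^i_r)=O(\sqrt{|J|})$ on $J$.

*The law $P$.* The integrals $N_1,N_2$ have mean zero, and are orthogonal because $i\ne j$. So (7) gives $\mathbb E[\eta N_2]=O(\ell)$. Let $r\in J$. By (6) and (8), $\mathbb E[\eta Y^k_r]=O(\ell)$ for $k\ne j$, while
$$\mathbb E[\eta Y^j_r]=\frac{a_j(z^*)q}{\sqrt\ell}\,\nu(r)+O(\ell),\qquad\nu(r)=\begin{cases}r-s_0,&s_0\le r<s_1,\\|I|,&s_1\le r<s_2,\\0,&\text{otherwise.}\end{cases}$$
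Put $\kappa=q^\top a_j(z^*)q>0$. Then (9) gives $\mathbb E_P[\eta\zeta]=A+B+O(\ell)$, where
$$A=\frac{\kappa}{\sqrt\ell\,|J|}\int_{I\cap J}(r-s_0)\,dr,\qquad B=\frac{\kappa\,|I|\,\big|J\cap[s_1,s_2]\big|}{\sqrt\ell\,|J|}\ge0.$$

*The law $P^u$.* Now $\eta$ is independent of the driving noise, so $\mathbb E[\eta N_2]=0$. In (6), the only main term correlated with $\eta$ is the imposed value $Y^j_{s_1}$, which occurs for $s_1\le r<s_2$. Its joint law with $\eta$ is the same as under $P$. So the preceding computation holds with $\nu$ replaced by zero on $[s_0,s_1)$, and $\mathbb E_{P^u}[\eta\zeta]=B+O(\ell)$.

*The law $P^w$.* Now $\zeta$ is independent of the driving noise, so $\mathbb E[\zeta N_1]=0$. It has the same law as under $P$, so $\mathbb E\zeta=O(\sqrt\ell)$ by (9). By (7), $\mathbb E_{P^w}[\eta\zeta]=O(\ell)$.

In both comparisons the means differ by at least $A-C\ell$. Recall that $|I|\ge\ell/K$ and $|J|\le\ell$. By regularity, $t-s_0\ge\ell/(K\Lambda)$, and $I\cap J$ extends to the right of $t$ by at least $\min(|I|,|J|)/\Lambda\ge|J|/(K\Lambda)$. Therefore
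$$A\ge\frac{\kappa\sqrt\ell}{(K\Lambda)^2}.$$

Finally, evaluate $\eta$ and $\zeta$ at fixed representatives of the cells of $Z_u$ and $Z_w$. This changes $\eta$ by at most $C\omega$, and $\zeta$ by at most $C\omega(1+|g(Z_w)|/\sqrt{|J|})$. The new product is a function of the cells. In each experiment it is $O(1)$ and equals $\eta\zeta+O(\omega)$. Remark 2.2(c) completes the proof. $\square$

### 5.4 Adding up the windows

*Proof of Proposition 5.1.* Set every sample other than the $u_m,w_m$ to $z^*$. This turns $M$ into a graphical model on these samples. Call its joint law $Q$, and fix a topological order.

In each window, call whichever of $u_m,w_m$ comes earlier in this order the *first* sample. Let $P_m$ be the law $P$ of Section 5.3. Let $P'_m$ be whichever of $P^u,P^w$ intervenes on the first sample. Put
$$\Pi=\bigotimes_m\pi P_m,\qquad\Pi'=\bigotimes_m\pi P'_m.$$
Let $R$ be the law obtained from the graphical model by setting the first samples to independent draws from their $\Pi$-marginals.

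The error bound and Lemma 5.3 give $H(\Pi,Q)\le C\varepsilon$. All free samples preceding a first sample belong to other windows, so under $\Pi$ it is independent of them. Lemma 2.3 gives $H(\Pi,R)\le C\varepsilon$.

Now fix any values of the first samples. The resulting intervention is admissible. So the prediction of $M$ for the other free samples is within $C\varepsilon$ of the image under $\pi$ of the product in Lemma 5.3. Average over independent values drawn from the marginals of the $P_m$. By Remark 2.2(a) and (b), $H(R,\Pi')\le C\varepsilon$.

Hence $H(\Pi,\Pi')\le C\varepsilon$. For small $\varepsilon$, Remark 2.2(b) gives
$$\sum_mH(\pi P_m,\pi P'_m)^2\le C\varepsilon^2.$$
We also have $\sum_m\omega_m^2\le C\varepsilon^2\le1$, by Lemma 5.5 for finite views and trivially for full ones. Lemma 5.6 now yields
$$\sum_m\ell_m\le C\sum_m\big(H(\pi P_m,\pi P'_m)^2+\omega_m^2\big)\le C\varepsilon^2.$$
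By (2), the left side is at least a positive constant.

There are only finitely many edges, so the constants can be chosen to serve for all of them. We obtain $c_1>0$ such that $e+\delta^{1/4}\ge c_1$ for every view satisfying ($*$) whose cells at time $T$ have diameter at most $c_1$. Any $c>0$ with $c+c^{1/4}\le c_1$ has the required property. $\square$
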